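\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{An annealed cell-walk method for mixed-integer linear programming with an integrality tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much an integrality tolerance reduces the cost of solving a mixed-integer linear program. The task is to find a point of the linear relaxation whose integer coordinates are within $\delta$ of integers and whose objective value is at most the mixed-integer optimum. For $p$ integer variables with $D$ values each, we solve it in polynomial space and in randomized time $(20D)^{(1-2\delta)p}$, up to a factor polynomial in $D$ and the input length. Thus a variable with tolerance $\delta$ counts as only $1-2\delta$ integer variables, and the bound passes continuously from enumeration to linear programming. A bound whose base tends to one was previously available for binary variables, by a theorem of Brakensiek and Guruswami. Our method is a random walk on integer cells, steered by reduced costs, in which each variable becomes less mobile every time it moves. It yields a restoration oracle with an explicit running time for the branch-and-filter method. We also show that the task is NP-hard for every fixed $\delta<1/2$ and that, if learning with errors is exponentially hard, our exponent is optimal up to logarithmic factors for polynomially bounded variables.
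\end{abstract}

\section{Introduction}

This paper concerns the mixed-integer linear program (MILP)
\begin{equation}\label{eq:milp}
\min\;c^\top x\qquad\text{s.t.}\qquad Ax\le b,\quad x=(z,y)\in\Z^p\times\R^q,
\end{equation}
with rational data. If each integer variable takes one of $D$ consecutive values, enumeration solves \eqref{eq:milp} with $D^p$ linear programs (LPs). Lattice methods avoid the dependence on $D$ \cite{Lenstra,Kannan,RR}, and now run in time $2^{\mathcal O(p)}$ times a polynomial in the input length. This is a recent theorem of Luo \cite{Luo}, who also reports concurrent randomized algorithms of Letwin, Reis and Rothvoss. Under the Strong Exponential Time Hypothesis \cite{IP}, no exact algorithm has a base smaller than $2$, even for binary variables.

Many methods do not insist on exact integrality at every stage. In the branch-and-filter (BF) method of Dimou \cite{Dimou}, progress is measured by the \emph{integrality violation}
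\[
h(x):=\max_{1\le i\le p}\dist(z_i,\Z)\in[0,1/2],
\]
and a restoration oracle may return a fractional point of reduced violation instead of solving a node. The complexity bound of \cite{Dimou} counts outer iterations only. The cell-deletion algorithm proposed there for the oracle is guaranteed to stop after exhausting at most $D^p$ cells, whatever violation is requested. That paper raises the question of when fractional progress can be a cheaper substitute for integer optimization.

Our goal is to answer this question in the worst case. We introduce an \emph{annealed cell-walk} (CW) algorithm, which finds a point of the LP relaxation with $h(x)\le\delta$ whose objective value is at most the optimum of \eqref{eq:milp}. Such a point supplies both a reduced violation and a valid lower bound. Each step of (CW) solves one LP and moves one integer coordinate by one unit. Up to a factor polynomial in $p$ and $D$, the number of steps needed is
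\begin{equation}\label{eq:headline}
(20D)^{(1-2\delta)p}.
\end{equation}
The base is below $2$ for $\delta=0.45$ and $D\le51$, and also for $\delta=0.49$ and $D=2^{32}$. The bound is subexponential whenever $(1-2\delta)\log D\to0$. For polynomially bounded variables, violation $1/2-\mathcal O(1/p)$ is reached in polynomial time. With individual tolerances $\delta_i$, the exponent becomes $\sum_i(1-2\delta_i)$, which therefore acts as a fractional number of integer variables (Theorem \ref{th:total}).

We complement \eqref{eq:headline} with lower bounds. The task is NP-hard for every fixed $\delta<1/2$. If the learning with errors (LWE) problem is hard, then violation $1/2-p^{-1+\varepsilon}$ cannot be reached in polynomial time for any fixed $\varepsilon\in(0,1)$. If LWE is exponentially hard, then the exponent of \eqref{eq:headline} is optimal up to a factor $\mathcal O(\log^2p)$ for polynomially bounded variables and all $\delta\le1/2-p^{-1+\varepsilon}$.

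The closest earlier result is due to Brakensiek and Guruswami \cite{BG}. Given an LP with a solution in $\{0,1\}^p$, and a finite union of intervals $E\subseteq[0,1]$ containing $0$ and $1$, their random walk finds a solution in $E^p$ in time $(2-\operatorname{measure}(E))^p$, up to polynomial factors. For a tolerance $\delta$ this is $(2-2\delta)^p$, which generalizes Sch\"oning's bound for $k$-SAT \cite{Schoning}. We take from \cite{BG} the idea of steering a walk by linear programming and analyzing it with a multiplicative potential. Their bound does not transfer to general integers through a binary expansion, because the errors in the digits accumulate. Guessing each variable up to two consecutive values and then applying their theorem costs at least $(D/2)^p$ for every $\delta$. The new ingredient here is an annealing mechanism, through which the tolerance saves a factor at every scale between $1$ and $D$.

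Two other lines of work are related. Dey, Iroume, Molinaro and Salvagnin \cite{DIMS} use infeasibility certificates to steer a walk inside the feasibility pump for mixed-binary problems. Approximate integer programming enlarges the feasible region \cite{Dadush} or refines the lattice \cite{DER}, with running times of the form $2^{\mathcal O(p)}$.

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} bounds the success probability of one run, and Section \ref{sec:total} derives the total complexity. Section \ref{sec:oracle} applies the result to (BF). The lower bounds are proved in Section \ref{sec:lower}, and Section \ref{sec:disc} discusses limitations and open questions.

\section{Algorithm overview}\label{sec:alg}

\subsection{Notation}

Let $f(x):=c^\top x$, $P:=\{x:Ax\le b\}$ and $X:=P\cap(\Z^p\times\R^q)$. The optimal value is $f^*:=\inf_Xf$, so that $f^*=+\infty$ when $X=\varnothing$. We write $[u]_+:=\max\{u,0\}$. Each integer variable has a rational tolerance $\delta_i\in[0,1/2]$. The symbol $\delta$ denotes the vector of tolerances, or their common value when they are equal.

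\begin{definition}\label{def:rest}
A point $x=(z,y)\in P$ is \emph{$\delta$-integral} if $\dist(z_i,\Z)\le\delta_i$ for all $i$. It is \emph{superoptimal} if $f(x)\le f^*$. The \emph{restoration problem} is to return a $\delta$-integral superoptimal point, or to declare correctly that $X=\varnothing$.
\end{definition}

We use two assumptions.
\begin{description}
\item[(F1)] The objective $f$ is bounded below on $P$.
\item[(F2)] We are given $\bar z\in\Z^p$ and positive integers $R_1,\dots,R_p$ such that, if $X\neq\varnothing$, some optimal solution $\hat x=(\hat z,\hat y)$ satisfies $|\hat z_i-\bar z_i|\le R_i$ for all $i$.
\end{description}
If every integer variable is confined to $D\ge2$ given consecutive values, then (F2) holds with $R_i=\lfloor D/2\rfloor$. We set
\begin{equation}\label{eq:global}
R_{\max}:=\max_iR_i,\qquad \Lambda:=\sum_{i=1}^p\lceil\log_2(40R_i)\rceil,\qquad \Pi:=\prod_{i=1}^p(40R_i)^{1-2\delta_i}.
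\end{equation}
Note that $\Lambda\ge6$ and $\Pi\le2^\Lambda$.

\subsection{Cells and reduced costs}

To each $m\in\Z^p$ we attach the \emph{cell LP}
\begin{equation}\label{eq:cell}
v(m):=\min\{f(x):x=(z,y)\in P,\ m-\delta\le z\le m+\delta\},
\end{equation}
with $v(m)=+\infty$ if it is infeasible. Its feasible points are $\delta$-integral. When $X\ne\varnothing$, it therefore suffices to visit one cell with $v(m)\le f^*$. In every other cell, the multipliers of the box constraints carry information about $\hat z$.

\begin{lemma}\label{lem:cut}
Under (F1), one can compute in polynomial time $v(m)$, an optimizer of \eqref{eq:cell} if one exists, and a rational vector $\lambda$ such that
\begin{equation}\label{eq:cut}
\lambda^\top(z-m)>\sum_{i=1}^p\delta_i|\lambda_i|\qquad\text{for all }x=(z,y)\in P\text{ with }f(x)<v(m).
\end{equation}
\end{lemma}

\begin{proof}
If $v(m)$ is finite, LP duality gives $\pi,u^+,u^-\ge0$ such that, with $\lambda:=u^+-u^-$,
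\[
c+A^\top\pi+(\lambda,0)=0,\qquad -\pi^\top b=v(m)+\lambda^\top m+\delta^\top(u^++u^-).
\]
For $x\in P$ we have $f(x)+\lambda^\top z=-\pi^\top Ax\ge-\pi^\top b$. Hence
\[
\lambda^\top(z-m)\ge v(m)-f(x)+\delta^\top(u^++u^-),
\]
and \eqref{eq:cut} follows from $u_i^++u_i^-\ge|\lambda_i|$. If the cell LP is infeasible, Farkas' lemma gives the same identities with $c$ replaced by $0$ and $v(m)$ replaced by $1$. The inequality in \eqref{eq:cut} then holds on all of $P$. In both cases the multipliers are computable in polynomial time \cite{Schrijver}.
\end{proof}

\subsection{The annealing mechanism}\label{sec:anneal}

Each variable carries a counter $j$, which drops by one whenever the variable moves, until it reaches zero. The counter determines a \emph{mobility}. For $\theta\in(0,1/2)$, which will be slightly smaller than the tolerance, let
\begin{equation}\label{eq:param}
w:=1-2\theta,\qquad r:=\frac{\theta}{1-\theta}=\frac{1-w}{1+w},\qquad s:=\frac{2r^4}{1-r^4}.
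\end{equation}
The mobilities are
\[
\rho_0(\theta):=\frac{\theta(1-\theta)}{w},\qquad \rho_j(\theta):=s+j+\theta\quad(j\ge1).
\]
For a radius $R\ge1$, let $L=L(\theta,R)$ be the least positive integer with $s+2L\ge R^2/w$. The counter starts at $2L-1$ or $2L$, with equal probability.

Substitution in \eqref{eq:param} gives $w(s+1)=(1+6w^2+w^4)/(4+4w^2)$. Since $0<w<1$, it follows that
\begin{equation}\label{eq:s}
\frac{1+3w^2}{4}\le w(s+1)\le1.
\end{equation}
In particular $s<R^2/w$, so
\begin{equation}\label{eq:L}
\frac{R^2}{w}\le s+2L<\frac{R^2}{w}+2.
\end{equation}

The following picture motivates these choices; the proofs do not rely on it. Think of the unknown displacement $d=\hat z_i-m_i$ as the sum of $t$ signs in an urn. If $t$ has the parity of $d$ and is of order $R^2$, then $t$ independent signs sum to $d$ with probability of order $t^{-1/2}$. Moving $m_i$ upward corresponds to drawing a plus sign from the urn, which has probability $\frac12(1+d/t)$. This expression is linear in $d$, so it can be averaged against the linear inequality \eqref{eq:cut}. The right-hand side of \eqref{eq:cut} then saves a factor of about $1+\theta/t$ per draw. Over the life of the urn, these factors multiply to about $t^\theta$. The net cost of the variable is $t^{1/2-\theta}\approx R^{1-2\theta}$.

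\subsection{The cell-walk algorithm}

Algorithm \ref{alg:cw} describes one run. Variables with a very small tolerance are guessed at the start and never move.

\begin{algorithm}[ht]
\caption{Annealed cell-walk (CW)}\label{alg:cw}
\begin{algorithmic}
\State \textbf{Input:} Problem \eqref{eq:milp}; tolerances $\delta_i$; center $\bar z$; radii $R_i$.
\State Set $I:=\{i:\delta_i>1/\Lambda\}$ and $T:=4R_{\max}^2\Lambda^3$.
\State For $i\notin I$, draw $m_i$ uniformly from $\{\bar z_i-R_i,\dots,\bar z_i+R_i\}$.
\State For $i\in I$, set $m_i:=\bar z_i$, $\theta_i:=\delta_i-1/\Lambda$ and $L_i:=L(\theta_i,R_i)$.
\State For $i\in I$, draw $j_i$ uniformly from $\{2L_i-1,2L_i\}$.
\For{$k=0,1,\dots,T$}
\State Solve the cell LP at $m$, and compute $\lambda$ by Lemma \ref{lem:cut}.
\State If $v(m)$ is finite and is the smallest value seen so far, store an optimizer.
\If{$\lambda_i=0$ for all $i\in I$}
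\State Exit the loop.
\EndIf
\State Draw $i\in I$ with probability proportional to $|\lambda_i|\,\rho_{j_i}(\theta_i)$.
\State Set $m_i\gets m_i+\sign(\lambda_i)$ and $j_i\gets[j_i-1]_+$.
\EndFor
\State \Return the stored point, if there is one.
\end{algorithmic}
\end{algorithm}

All draws use independent randomness. Their probabilities are rational numbers of polynomial length, so they can be sampled exactly in expected polynomial time.

\section{Convergence to a superoptimal cell}\label{sec:conv}

We first construct a potential for one variable. Fix $\theta\in(0,1/2)$, use the notation \eqref{eq:param}, and write $\rho_j=\rho_j(\theta)$. Whenever an index $j$ is fixed, we put $t:=s+j$. Define
\begin{equation}\label{eq:ab}
a_0:=1,\quad b_0:=r,\qquad a_j:=b_{j-1}\frac{t+\theta}{t},\quad b_j:=a_{j-1}\frac{t+\theta}{t+1}\quad(j\ge1).
\end{equation}
For $j\ge0$, let $\phi_j:\Z\to\R_+$ be the even function with
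\begin{equation}\label{eq:phi}
\phi_j(0):=a_j,\qquad\phi_j(1):=b_j,\qquad\phi_j(d+2):=\phi_j(d)\,\frac{[t-d]_+}{t+d+2}\quad(d\ge0).
\end{equation}
The potential is
\[
\psi_0(d):=r^{d^2},\qquad\psi_j:=\phi_j\quad(j\ge1).
\]
It has a binomial shape while the counter is positive, and a Gaussian shape afterward. Two applications of \eqref{eq:ab} give, for $j\ge2$,
\begin{equation}\label{eq:F}
a_j=a_{j-2}F(s+j),\qquad F(u):=\frac{(u+\theta)(u-1+\theta)}{u^2}=1-\frac wu-\frac{\theta(1-\theta)}{u^2}.
\end{equation}
On $[2,\infty)$, the function $F$ is increasing and takes values in $(0,1)$.

\begin{lemma}\label{lem:bounded}
For all $j\ge0$ and $d\in\Z$, we have $0\le\psi_j(d)\le1$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. By \eqref{eq:s}, $w(s+1)\ge1/4\ge\theta^2$. Therefore
\[
a_1=r\Bigl(1+\frac{\theta}{s+1}\Bigr)\le r\Bigl(1+\frac w\theta\Bigr)=1.
\]
Since $a_0=1$, \eqref{eq:F} gives $a_j\le1$ for all $j$. Then $b_j\le a_{j-1}\le1$ for $j\ge1$. Finally, every factor in the recursion \eqref{eq:phi} lies in $[0,1]$.
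\end{proof}

The next lemma is the central inequality. It bounds the effect of a move by an affine function of the unknown displacement.

\begin{lemma}\label{lem:step}
For all $j\ge0$ and $d\in\Z$,
\begin{equation}\label{eq:step}
\psi_{[j-1]_+}(d-1)\ge\psi_j(d)\Bigl(1+\frac{d-\theta}{\rho_j}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{First case: $j=0$.} We must show that $r^{1-2d}\ge1+(d-\theta)/\rho_0$. Equality holds at $d=0$ and $d=1$, because
\[
1-\frac\theta{\rho_0}=1-\frac w{1-\theta}=r,\qquad1+\frac{1-\theta}{\rho_0}=1+\frac w\theta=\frac1r.
\]
The left-hand side is convex in $d$, and the right-hand side is affine. The inequality thus holds for every real $d\notin(0,1)$.

\emph{Second case: $j\ge1$.} We claim that
\begin{equation}\label{eq:identity}
\phi_{j-1}(d-1)=\phi_j(d)\,\frac{[t+d]_+}{t+\theta}\qquad\text{for all }d\in\Z.
\end{equation}
For $d=0$ and $d=1$, this is \eqref{eq:ab}. When $d\ge0$ is replaced by $d+2$, both sides are multiplied by $[t-d]_+/(t+d)$. This follows from \eqref{eq:phi}, except on the left at $d=0$, where it follows from evenness. Hence \eqref{eq:identity} holds for all $d\ge0$. For $d=-e<0$, the case just proved gives
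\[
\phi_{j-1}(-e-1)=\phi_{j-1}(e+1)=\phi_j(e+2)\frac{t+e+2}{t+\theta}=\phi_j(e)\frac{[t-e]_+}{t+\theta},
\]
which proves the claim. Since $(t+d)/(t+\theta)=1+(d-\theta)/\rho_j$, we obtain \eqref{eq:step} for $j\ge2$.

For $j=1$, it remains to show that $\phi_0\le\psi_0$. These functions agree at $0$ and $1$, and $\psi_0(d+2)/\psi_0(d)=r^{4(d+1)}$. It therefore suffices to prove
\[
\frac{[s-d]_+}{s+d+2}\le r^{4(d+1)}=\Bigl(\frac s{s+2}\Bigr)^{d+1}\qquad(d\ge0).
\]
This is trivial if $d\ge s$. Otherwise, put $\xi:=1/(s+1)$, so that $(d+1)\xi<1$. The inequality reads
\[
\frac{1-(d+1)\xi}{1+(d+1)\xi}\le\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^{d+1},
\]
that is, $\artanh((d+1)\xi)\ge(d+1)\artanh\xi$. This holds because $\artanh$ is convex on $[0,1)$ and vanishes at $0$.
\end{proof}

We now estimate the initial potential. The entire loss, including the numerical constant, must be raised to the power $w$.

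\begin{lemma}\label{lem:start}
Let $R\ge1$ and $L=L(\theta,R)$. For every integer $d$ with $|d|\le R$,
\[
\tfrac12\bigl(\psi_{2L-1}(d)+\psi_{2L}(d)\bigr)\ge(40R)^{-w}.
\]
\end{lemma}

\begin{proof}
We may assume $d\ge0$. Let $\nu\in\{0,1\}$ be the parity of $d$, and let $j\in\{2L-1,2L\}$. By \eqref{eq:L}, $t+1\ge R^2/w$. For $e\ge0$ we have
\[
\frac{[t-e]_+}{t+e+2}\ge1-\frac{(e+2)^2-e^2}{2(t+1)},\qquad\text{and also}\qquad\frac{b_j}{a_{j+1}}=\frac{t+1}{t+1+\theta}\ge1-\frac1{2(t+1)}.
\]
Numbers $x_l\in[0,1]$ satisfy $\prod_lx_l\ge1-\sum_l(1-x_l)$. Applying this to \eqref{eq:phi} and telescoping, we get
\[
\psi_j(d)\ge a_{j+\nu}\Bigl(1-\frac{d^2}{2(t+1)}\Bigr)\ge a_{j+\nu}\Bigl(1-\frac w2\Bigr).
\]
Of the two indices $j+\nu$, one is $2L$ and the other is $2L-1$ or $2L+1$. Since $a_1\ge r$ and $F$ is increasing, \eqref{eq:F} gives $a_{2L-1}\ge a_{2L+1}\ge r\,a_{2L}$. As $(1+r)/2=1/(1+w)$, we conclude that
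\begin{equation}\label{eq:avg}
\tfrac12\bigl(\psi_{2L-1}(d)+\psi_{2L}(d)\bigr)\ge\frac{1-w/2}{1+w}\,a_{2L}.
\end{equation}

Put $u_l:=s+2l$. By \eqref{eq:F} and $\theta=(1-w)/2$,
\[
a_{2L}=\prod_{l=1}^LF(u_l)=\prod_{l=1}^L\Bigl(1-\frac1{4(u_l-w/2)^2}\Bigr)\cdot\prod_{l=1}^L\Bigl(1-\frac w{2u_l}\Bigr)^2.
\]
For $x>1$ we have $x^{-2}\le\frac12\bigl((x-1)^{-1}-(x+1)^{-1}\bigr)$. The first product is therefore at least
\[
1-\sum_{l\ge1}\frac1{4(u_l-w/2)^2}\ge1-\frac1{8(s+1-w/2)}\ge1-\frac w2,
\]
where the last step uses $w(s+1-w/2)\ge1/4$, a consequence of \eqref{eq:s}.

For the second product, let $u\ge2$. Bernoulli's inequality and the identity $(u-1)^2(u+\frac12)=u^2(u-\frac32)+\frac12$ give
\[
\Bigl(1-\frac w{2u}\Bigr)^2\ge1-\frac wu\ge\Bigl(1-\frac1u\Bigr)^w\ge\Bigl(\frac{u-3/2}{u+1/2}\Bigr)^{w/2}.
\]
By telescoping, the second product is at least $\bigl((s+2L+\frac12)/(s+\frac12)\bigr)^{-w/2}$. From \eqref{eq:s} and \eqref{eq:L},
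\[
\frac{s+2L+1/2}{s+1/2}\le\frac{4R^2+10w}{1-2w+3w^2}\le R^2\,\frac{4+10w}{1-2w+3w^2}\le13R^2.
\]
The last inequality is equivalent to $3w^2+9(2w-1)^2\ge0$.

Finally, $1-w/2\ge2^{-w}$ and $1+w\le e^w$. The right-hand side of \eqref{eq:avg} is thus at least
\[
\frac{(1-w/2)^2}{1+w}\,(13R^2)^{-w/2}\ge\bigl(4e\sqrt{13}\,R\bigr)^{-w}\ge(40R)^{-w}.\qedhere
\]
\end{proof}

These lemmas combine to give the success probability of a run.

\begin{theorem}\label{th:run}
Suppose that (F1)--(F2) hold and $X\ne\varnothing$. Then Algorithm \ref{alg:cw} returns a $\delta$-integral superoptimal point with probability at least $1/(8\Pi)$.
\end{theorem}

\begin{proof}
Let $\hat x$ be as in (F2), and let $G$ be the event that $m_i=\hat z_i$ for all $i\notin I$. We work conditionally on $G$. Write $d_i:=\hat z_i-m_i$, and let $\psi^{(i)}_j$ be the potential with parameter $\theta_i$. At the start of iteration $k$, define
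\[
\Psi_k:=\prod_{i\in I}\psi^{(i)}_{j_i}(d_i).
\]
By Lemma \ref{lem:bounded}, $0\le\Psi_k\le1$. Let $\tau$ be the first iteration with $v(m)\le f^*$, and put $\tau:=\infty$ if there is none. The run succeeds if $\tau\le T$.

Consider an iteration $k<\tau$, and put $\sigma_i:=\sign(\lambda_i)$. Since $f(\hat x)<v(m)$, inequality \eqref{eq:cut} applies to $\hat z$. As $d_i=0$ for $i\notin I$, it gives
\begin{equation}\label{eq:margin}
\sum_{i\in I}|\lambda_i|(\sigma_id_i-\delta_i)>0.
\end{equation}
In particular, $\lambda_i\ne0$ for some $i\in I$, and the loop is not exited.

Let $S:=\sum_{i\in I}|\lambda_i|\rho_{j_i}(\theta_i)$. If $i$ is drawn, then $d_i$ becomes $d_i-\sigma_i$. The potentials are even, so Lemma \ref{lem:step}, applied at $d=\sigma_id_i$, gives
\[
\Psi_{k+1}\ge\Psi_k\Bigl(1+\frac{\sigma_id_i-\theta_i}{\rho_{j_i}(\theta_i)}\Bigr).
\]
When we average over $i$, the mobilities cancel. Writing $\mathcal H_k$ for the history before this draw, and using \eqref{eq:margin}, we obtain
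\[
\E[\Psi_{k+1}\mid\mathcal H_k]\ge\Psi_k\Bigl(1+\frac1S\sum_{i\in I}|\lambda_i|(\sigma_id_i-\theta_i)\Bigr)\ge\Psi_k\Bigl(1+\frac1{\Lambda S}\sum_{i\in I}|\lambda_i|\Bigr).
\]
Put $w_i:=1-2\delta_i+2/\Lambda$ for every $i$, so that $w_i=1-2\theta_i$ on $I$. Since $w_i\ge2/\Lambda$ and $j_i\le2L_i$, \eqref{eq:L} shows that each mobility is at most $4R_i^2/w_i\le2R_{\max}^2\Lambda$. Hence
\[
\E[\Psi_{k+1}\mid\mathcal H_k]\ge(1+\kappa)\Psi_k\quad\text{for }k<\tau,\qquad\text{where }\kappa:=\frac1{2R_{\max}^2\Lambda^2}.
\]
Thus $(1+\kappa)^{-\min\{k,\tau\}}\Psi_{\min\{k,\tau\}}$ is a submartingale for $0\le k\le T$. At $k=T$ it is at most $1$ if $\tau\le T$, and at most $(1+\kappa)^{-T}\le2^{-\kappa T}=4^{-\Lambda}$ otherwise. Therefore
\[
\Pr[\tau\le T\mid G]\ge\E[\Psi_0]-4^{-\Lambda}.
\]

By independence and Lemma \ref{lem:start}, $\E[\Psi_0]\ge\prod_{i\in I}(40R_i)^{-w_i}$. For $i\notin I$ we have $w_i\ge1$, so $\Pr[G]=\prod_{i\notin I}(2R_i+1)^{-1}\ge\prod_{i\notin I}(40R_i)^{-w_i}$. Moreover, $\prod_i(40R_i)^{2/\Lambda}\le4$ by \eqref{eq:global}. The success probability is thus at least
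\[
\prod_{i=1}^p(40R_i)^{-w_i}-4^{-\Lambda}\ge\frac1{4\Pi}-\frac{2^{-\Lambda}}\Pi\ge\frac1{8\Pi}.\qedhere
\]
\end{proof}

\begin{remark}
Binary variables need no annealing. If all counters start at zero and $m$ is uniform on $\{0,1\}^p$, each factor of $\Psi_0$ has mean $(1+r)/2=1/(2-2\theta)$. This is the base obtained in \cite{BG}, and it is better than \eqref{eq:headline} for $D=2$. For a distant target, however, the Gaussian potential alone gives $r^{R^2}\le e^{-2wR^2}$ per variable. Annealing improves this to $(40R)^{-w}$.
\end{remark}

\section{Total complexity}\label{sec:total}

Independent repetition gives our main result. It accounts for all the work performed and assumes no oracle.

\begin{theorem}\label{th:total}
Suppose that (F1)--(F2) hold, and let $\eta\in(0,1/2)$. The restoration problem can be solved with probability at least $1-\eta$, in polynomial space, using
\[
\mathcal O\Bigl(R_{\max}^2\,\Lambda^3\,\log(1/\eta)\prod_{i=1}^p(40R_i)^{1-2\delta_i}\Bigr)
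\]
cell LPs. In particular, if each integer variable has $D\ge2$ consecutive values, the running time is
\[
(20D)^{\sum_i(1-2\delta_i)}
\]
times a polynomial in $D$, $\log(1/\eta)$ and the input length.
\end{theorem}

\begin{proof}
Perform $\lceil8\Pi\ln(1/\eta)\rceil$ independent runs and return the best point found. If no run returns a point, declare $X=\varnothing$. Every returned point lies in $P$ and is $\delta$-integral. If $X=\varnothing$, then $f^*=+\infty$ and either answer is correct. Otherwise, Theorem \ref{th:run} bounds the failure probability by $\eta$. Each run solves at most $T+1$ LPs. The algorithm keeps one cell, the counters and the best point, all of polynomial length. The last statement follows with $R_i=\lfloor D/2\rfloor$.
\end{proof}

Explicit bounds on the variables can be replaced by a proximity theorem.

\begin{corollary}
Suppose that (F1) holds and that $A$ is integral, with all subdeterminants at most $\Delta$ in absolute value for a given positive integer $\Delta$. Then the restoration problem with common tolerance $\delta$ can be solved in randomized time $(40p\Delta)^{(1-2\delta)p}$, up to a polynomial in $\Delta$ and the input length.
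\end{corollary}

\begin{proof}
We may assume $P\ne\varnothing$. If $X\neq\varnothing$, then \eqref{eq:milp} has an optimal solution, since its data are rational and (F1) holds. By a theorem of Paat, Weismantel and Weltge \cite{PWW}, every optimal solution of the LP relaxation is then at $\ell_\infty$-distance less than $p\Delta$ from an optimal solution of \eqref{eq:milp}. Let $\bar z$ be a nearest-integer rounding of the first $p$ coordinates of an LP optimum. Then (F2) holds with $R_i=p\Delta$.
\end{proof}

When the tolerance is small enough for rounding to be safe, we obtain exact algorithms.

\begin{corollary}
Let $A$ and $b$ be integral, and let each row of $A$ have $\ell_1$-norm at most $K$, where $K\ge2$. Feasibility of $Az\le b$ over $z\in\{1,\dots,D\}^p$ can be decided in polynomial space and in randomized time $(20D)^{(1-2/K)p}$, up to a polynomial in $D$ and the input length.
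\end{corollary}

\begin{proof}
Include the variable bounds among the rows. Apply Theorem \ref{th:total} with $c=0$ and $\delta=(1-1/\Lambda)/K$, for which $\Pi\le2(20D)^{(1-2/K)p}$. If $z\in P$ is $\delta$-integral and $m$ is its nearest integer vector, each row satisfies $A_im\le b_i+K\delta<b_i+1$. By integrality, $Am\le b$.
\end{proof}

\section{A realization of the restoration oracle}\label{sec:oracle}

We recall the parts of (BF) that we need \cite{Dimou}. The method keeps a pool $\mathcal N$ of open nodes $N$, with rational relaxations $P(N)\subseteq P$ and mixed-integer sets $X(N)$. It also keeps an incumbent value $U\in\R\cup\{+\infty\}$. Every $x\in X$ with $f(x)<U$ lies in some open node. An iterate must pass two tests.
\begin{itemize}
\item[--] The \emph{filter} accepts, among others, every point with $f(x)\le U$ and $h(x)\le\alpha$. Here $\alpha$ is a fixed fraction $\beta$ of the smallest violation stored in the filter.
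\item[--] The \emph{funnel} accepts a point of an open relaxation if $f(x)-\ell\le\omega(h(x))$. Here $\omega$ is a nonnegative function, and $\ell$ is the smallest LP value in the pool.
\end{itemize}

To restore, apply Theorem \ref{th:total} to every open node with common tolerance $\alpha$. Let $x_N$ be the output and $v_N:=f(x_N)$, with $v_N:=+\infty$ if no point is returned. Close each node with $v_N\ge U$, and add the inequality $f(x)\ge v_N$ to each remaining node. This differs from \cite{Dimou} in that the objective cuts are added before the funnel is evaluated.

\begin{proposition}
Suppose that (F1) holds and each integer variable has $D\ge2$ consecutive values. The procedure above takes time $|\mathcal N|\,(20D)^{(1-2\alpha)p}$, up to the polynomial factor in Theorem \ref{th:total}. With probability at least $1-\eta|\mathcal N|$, it removes no mixed-integer point that improves on the incumbent, and one of the following holds.
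\begin{enumerate}
\item The pool becomes empty. Then the incumbent is optimal if $U<+\infty$, and $X=\varnothing$ otherwise.
\item The best remaining point $x_N$ is an optimal solution of \eqref{eq:milp}.
\item The best remaining point $x_N$ is fractional and passes both tests for the updated pool.
\end{enumerate}
\end{proposition}

\begin{proof}
With the stated probability, all calls are correct, so $v_N\le\inf_{X(N)}f$ for each $N$. The closures and the cuts are then valid, which also proves the assertion in the first case.

Suppose some node remains. For each remaining node, $x_N$ minimizes $f$ over the updated relaxation. The best of these points thus has $f(x_N)=\ell<U$ and $h(x_N)\le\alpha$, so it passes both tests. If it is integral, it is optimal, because every point of $X$ with value below $U$ lies in an open node and has value at least $\ell$.
\end{proof}

For example, with the value $\beta=0.9$ used in the restoration experiments of \cite{Dimou}, reducing the violation from $1/2$ costs $(20D)^{p/10}$ per node. The guarantee for cell deletion is $D^p$.

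\section{Lower bounds}\label{sec:lower}

In this section the tolerance $\delta$ is common to all variables, and $w:=1-2\delta$. The \emph{gap problem} is to distinguish instances with $X\ne\varnothing$ from instances in which $P$ has no $\delta$-integral point. Any algorithm for the restoration problem solves it.

\subsection{Fixed tolerances}

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,u')$, where $u$ is the left endpoint. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $u'$. For each $\gamma>0$ there is an alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\gamma$ fraction of the edges \cite{ALMSS,Raz}. We use the standard local LP relaxation of this problem. Related hardness results for promise satisfiability appear in \cite{AGH}.

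\begin{proposition}
For every fixed $\delta<1/2$, the gap problem is NP-hard, even when $P\subseteq[0,1]^{p+q}$.
\end{proposition}

\begin{proof}
Take $\gamma=w$. For each vertex $u$, introduce continuous variables $y_{u,a}\ge0$ with $\sum_{a\in\Sigma}y_{u,a}=1$. For each edge $e=(u,u')$ and each label $a'$, require
\[
y_{u',a'}=\sum_{a:\,\pi_e(a)=a'}y_{u,a}.
\]
The integer variables are the prefix sums $z_{u,a}=\sum_{l\le a}y_{u,l}$ at the left vertices. A labeling that satisfies all edges gives a point of $X$.

Conversely, consider a $\delta$-integral point. At each left vertex, the prefix sums rise from $0$ to $1$ and avoid $(\delta,1-\delta)$. Some label $a(u)$ therefore has $y_{u,a(u)}\ge w$. Assign it to $u$, and give each right vertex $u'$ the label $a'$ with probability $y_{u',a'}$. Each edge is satisfied with probability at least $w$. Hence some labeling satisfies at least a $\gamma$ fraction of the edges.
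\end{proof}

\subsection{The dependence on the tolerance}

An LWE instance of dimension $n$ and modulus $M$ consists of $p$ pairs $(a_i,b_i)$, with the $a_i$ independent and uniform in $\{0,\dots,M-1\}^n$. In the \emph{planted} case, $b_i\equiv a_i^\top y^*+e_i\pmod M$ for a secret $y^*\in\{0,\dots,M-1\}^n$ and small random integers $e_i$. In the \emph{null} case, the $b_i$ are uniform and independent of everything else. We take $b_i\in\{0,\dots,M-1\}$ in both cases. The task is to tell them apart.

\begin{lemma}\label{lem:lwe}
Let $B$ be a positive integer, and suppose that $wM\ge4(B+1)$ and $wp\ge2n\ln(nM^2+1)+6$. Define
\[
P:=\bigl\{(z,y)\in\R^p\times[0,M]^n:\ |a_i^\top y-b_i-Mz_i|\le B\text{ for all }i\bigr\}.
\]
Then $-2<z_i<nM+1$ on $P$. In the planted case, $X\ne\varnothing$ whenever all $|e_i|\le B$. In the null case, with probability at least $0.95$, $P$ has no $\delta$-integral point.
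\end{lemma}

\begin{proof}
The bounds on $z_i$ follow from $B\le M/4$. In the planted case, take $y=y^*$ and $z_i=(a_i^\top y^*+e_i-b_i)/M$.

In the null case, fix the $a_i$. Suppose $(z,y)\in P$ is $\delta$-integral, and let $y'$ be a point of the grid $\frac1{nM}\Z^n\cap[0,M]^n$ nearest to $y$. Then $|a_i^\top(y-y')|\le1/2$, so
\[
\dist(a_i^\top y'-b_i,\,M\Z)\le\delta M+B+\tfrac12\qquad\text{for all }i.
\]
For a fixed grid point $y'$, the $i$-th condition holds for at most $2\delta M+2B+2\le(1-w/2)M$ values of $b_i$. A union bound over the grid gives probability at most $(nM^2+1)^ne^{-wp/2}\le e^{-3}<0.05$.
\end{proof}

Take rounded Gaussian errors with standard deviation $2\sqrt n$, a prime modulus $M\ge n^2$, and $M$ and $p$ bounded by a fixed polynomial in $n$. We say that LWE is \emph{hard} if, for each such polynomial, distinguishing with constant advantage requires time $n^{\omega(1)}$. We say that it is \emph{exponentially hard} if time $2^{\Omega(n)}$ is required. Both are standard assumptions. They are supported by Regev's quantum reduction from worst-case lattice problems \cite{Regev}.

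\begin{theorem}\label{th:lwe}
Fix $\varepsilon\in(0,1)$. Let $\delta=\delta(p)$ be rational and computable in time polynomial in $p$, with $(1-2\delta)p\ge p^\varepsilon$. Consider the gap problem on instances for which $D$ and the input length are polynomial in $p$. If LWE is hard, this problem has no randomized polynomial-time algorithm. If LWE is exponentially hard, it requires randomized time
\[
2^{\Omega((1-2\delta)p/\log p)}.
\]
\end{theorem}

\begin{proof}
Let $B:=p$, let $M$ be a prime in $[8p^2,16p^2]$, and let $n:=\lfloor wp/(14\ln p)\rfloor$. Since $wp\ge p^\varepsilon$, both $p$ and $M$ are polynomial in $n$, and $wM\ge8p\ge4(B+1)$. For large $p$ we have $nM^2+1\le p^6$, and hence
\[
2n\ln(nM^2+1)+6\le\tfrac67wp+6\le wp.
\]
So Lemma \ref{lem:lwe} applies, with $D=nM+2=\mathcal O(p^3)$. As $n\le p$, all errors are at most $B$ in absolute value with probability $1-o(1)$. An algorithm for the gap problem therefore distinguishes the two LWE cases in dimension $n=\Theta(wp/\log p)$ with constant advantage.
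\end{proof}

On these instances, Theorem \ref{th:total} gives time $2^{\mathcal O((1-2\delta)p\log p)}$. The two exponents differ by a factor $\mathcal O(\log^2p)$. If LWE is hard, the smallest violation that can be guaranteed in polynomial time for polynomially bounded variables is $1/2-p^{-1+o(1)}$.

\section{Discussion}\label{sec:disc}

We have shown that, for general bounded integer variables, fractional progress can be obtained at an exponential rate that exact algorithms cannot reach under standard hypotheses. The governing parameter is $\sum_i(1-2\delta_i)$. The analysis uses the constraints only through the inequality \eqref{eq:cut}. It therefore applies to convex mixed-integer problems whenever the cell problems can be solved and such multipliers are available.

The result has three limitations. First, the constant $40$ has not been optimized, and for small tolerances \eqref{eq:headline} need not improve on enumeration or on the exact algorithm of \cite{Luo}. Second, (CW) is a Monte Carlo method. Feasibility and $\delta$-integrality of its output can be checked, but superoptimality and declarations of infeasibility are only correct with high probability. Derandomization was already posed as a question for binary variables in \cite{BG}. Third, the bound depends on the range of the variables, and we do not know whether this is necessary. An algorithm with running time $2^{\mathcal O(\sum_i(1-2\delta_i))}$ times a polynomial in the input length would be a fractional form of Lenstra's theorem. Finding one, or ruling it out, is the main question left open here.

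\end{document}
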